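# Minimax two-sample testing for growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two-sample testing with density estimation, both in total variation, when the dimension $d$ grows with the sample size $n$. The densities are periodic, need not be bounded, and belong to an $L^1$ Nikol'skii class of fixed smoothness $\beta>1$. Let $\beta\ge2$, fix $\eta>0$, and let $d\to\infty$. We prove that if $n\le d^{(1-\eta)d}$, the smallest detectable distance between two densities has the same order, $n^{-\beta/d}$, as the minimax estimation error, with constants free of $n$ and $d$. If $n\ge d^{(1+\eta)d}$, testing is strictly easier. For $1<\beta<2$, the same transition occurs at $n=d^{2d/\beta}$.

## 1 Introduction

A standard response to the curse of dimensionality is to ask for less. If the goal is to decide whether two populations differ, estimating both densities appears wasteful. For Hölder densities in fixed dimension, it is: the estimation error has order $n^{-\beta/(2\beta+d)}$, while differences of order $n^{-2\beta/(4\beta+d)}$ can be detected (Ingster, 1987; Arias-Castro et al., 2018). In effect, testing halves the dimension.

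McDonald (2017) asks how well a Nikol'skii density can be estimated when $d$ increases with $n$. His motivating application concerns dependence between brain regions, where density estimates are wanted in order to carry out a test. The classical rates suggest that one could improve substantially on this program by skipping the estimation step.

We show that, for two-sample testing with smoothness and distance both measured in $L^1$, there is a wide range in which no such improvement exists. For $\beta\ge2$ and large $d$, estimating both densities and comparing the estimates is optimal up to a constant factor whenever $n\le d^{(1-\eta)d}$. The exponent $1$ in this threshold is sharp.

We first describe the setting and earlier work. Section 2 states the results, Sections 3 and 4 prove the lower and upper bounds, and Section 5 gives extensions and open questions.

### 1.1 The Minimax Framework

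Let $\mathcal N$ be a class of densities in dimension $d$. The minimax estimation error from $n$ independent observations is
$$R(n,d)=\inf_{\hat f}\sup_{f\in\mathcal N}\mathbb E_f\|\hat f-f\|_1 .$$
In the two-sample problem we see independent samples of size $n$ from unknown $f_1,f_2\in\mathcal N$, and we test $f_1=f_2$ against $\|f_1-f_2\|_1\ge\epsilon$. The *separation rate* $\rho(n,d)$ is the infimum of those $\epsilon$ for which some test, possibly randomized, has both worst-case error probabilities at most $1/3$. Both $R$ and $\rho$ are at most $2$.

### 1.2 Model and Notation

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $\beta>1$ and $C>0$. Let $\ell$ be the largest integer below $\beta$, so that $\ell<\beta\le\ell+1$, and put
$$\alpha=\min(\beta,2).$$
For a multi-index $s$, $D^s$ is the corresponding weak derivative, of order $|s|$.

**Definition 1 (Nikol'skii class).** For $g$ with integrable derivatives up to order $\ell$, let
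$$[g]_\beta=\max_{|s|=\ell}\ \sup_{t\in\mathbb R^d\setminus\{0\}}\frac{\|D^sg(\cdot+t)-D^sg\|_1}{\|t\|_1^{\beta-\ell}} .$$
The class $\mathcal N=\mathcal N_1(\beta,C)$ consists of the probability densities $f$ on $\mathbb T^d$ with $[f]_\beta\le C$.

This is the periodic, $p=1$ counterpart of the classes $\mathcal N_p(\beta,C)$, $p\ge2$, in McDonald (2017). The letters $a,A,A_1,\dots$ denote positive constants depending only on $\beta$ and $C$. Those without subscripts may change from line to line. We write $\asymp$ for equality up to such constants.

### 1.3 Plug-in and Binned Tests

Two tests suffice for our upper bounds. The *plug-in test* rejects when $\|\hat f_1-\hat f_2\|_1$ is large, where $\hat f_1,\hat f_2$ are rate-optimal density estimates.

The *binned test* takes an integer $v\ge1$. It rounds each coordinate of each observation, independently and without bias, to one of the two neighboring multiples of $1/v$. It then applies a test for equality of two distributions on $v^d$ points.

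### 1.4 Related Work

The Hölder testing rate goes back to Ingster (1987). Arias-Castro et al. (2018) treat two samples in any fixed dimension under $L^2$ separation. Gerber and Polyanskiy (2022) compare testing and estimation in total variation over several classes. These results for smooth densities have constants that depend on $d$, and in them testing is polynomially cheaper than estimation.

For arbitrary distributions on $N$ points, estimation to constant accuracy takes order $N$ observations, while two-sample testing takes order $N^{2/3}$ (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Placing one symbol in each of $N$ cells therefore cannot show that testing is as hard as estimation. We do borrow two devices from this literature: hiding the signal behind heavy atoms common to both distributions, and comparing Poisson mixtures through moments (see also Wu and Yang, 2016).

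Our perturbations come from a function on the discrete cube that has only high frequencies, yet varies slowly in $L^1$. Heilman and Ivanisvili (2026) construct functions of this general kind in $L^p$, $1\le p<2$, answering a question of Mendel and Naor (2014). Their theorem does not control the number of variables or the supremum norm, and we need both. Our construction instead starts from an argument of Nisan and Szegedy (1994) and adapts the compose-and-correct strategy of Bun and Thaler (2017) to the uniform measure.

## 2 Main results

The principal result is the lower bound.

**Theorem 2 (Lower bound for two-sample testing).** For every $\eta>0$ there is $d_0=d_0(\beta,C,\eta)$ such that, for all $d\ge d_0$ and $n\ge1$,
$$\rho(n,d)\ \ge\ a\,\min\left\{n^{-1/d},\ d^{1/\alpha-\eta}\,n^{-3/(2d)}\right\}^{\beta}.$$

The two terms correspond to the two tests of Section 1.3. The next theorem gives their performance, together with the estimation rate that serves as our benchmark.

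**Theorem 3 (Upper bound for plug-in and binned tests).** For all $n,d\ge1$,
$$a\,n^{-\beta/d}\le R(n,d)\le A\,n^{-\beta/(2\beta+d)},$$
and
$$\rho(n,d)\le\min\left\{12R(n,d),\ A\left(d^{1/\alpha}\,n^{-3/(2d+6\beta)}\right)^\beta\right\}.$$

Together, the theorems determine when testing is easier than estimation.

**Corollary 4.** Fix $\eta>0$ and let $d\to\infty$.

1. If $n\le d^{(2/\alpha-\eta)d}$, then eventually $\rho(n,d)\asymp R(n,d)\asymp n^{-\beta/d}$.
2. If $n\ge d^{(2/\alpha+\eta)d}$, then $\rho(n,d)/R(n,d)\le d^{-\beta\eta/2+o(1)}\to0$.
3. If $\log n/(d\log d)\to\gamma\in(0,\infty)$, then
$$R(n,d)=d^{-\beta\gamma+o(1)},\qquad \rho(n,d)=d^{-\beta\max\{\gamma,\ 3\gamma/2-1/\alpha\}+o(1)}.$$

*Proof.* If $\log n=O(d\log d)$, replacing $2\beta+d$ by $d$ and $2d+6\beta$ by $2d$ changes the bounds of Theorem 3 by a factor $1+o(1)$. Part 1 now follows from Theorem 2 with $\eta/2$ in place of $\eta$. Part 3 follows by taking $\eta$ arbitrarily small in Theorem 2. For part 2, Theorem 3 gives $\rho/R\le A\big(d^{1/\alpha}n^{-(1/2-o(1))/d}\big)^\beta$. ∎

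In the standard case $\beta=2$, with $\log n=O(d\log d)$, the separation rate is $\min\{n^{-2/d},\,d^{1+o(1)}n^{-3/d}\}$ up to constants. For every $\beta\ge2$, the boundary $n=d^d$ can be written as
$$d=\frac{\log n}{W(\log n)},$$
where $W$ is Lambert's function. McDonald (2017) arrives at this scale as a condition for consistent estimation, through a factor $d^{d/(2\beta+d)}$ in the rate he states for $p\ge2$. We do not use those bounds. For our class, Theorem 3 contains no such factor, and consistent estimation is possible exactly when $d=o(\log n)$. Here the Lambert scale marks the dimension beyond which testing loses its advantage.

## 3 Lower bound for two-sample testing

We cut the torus into somewhat more than $n$ cells and perturb each independently. With the usual choice of one random sign per cell, pairs of observations in a common cell reveal the perturbation, and there are many such pairs. We need a random perturbation whose values at typical points of a cell have almost no joint correlation, although it is smooth in $L^1$ at the scale of the cell. We obtain it by adding a tall correction, of negligible mass, to a slowly varying function.

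Throughout this section $\eta\in(0,1/4)$ is fixed. Asymptotic notation refers to $d\to\infty$, may depend on $\eta$, and is uniform in $n$. A quantity is *negligible* if it tends to zero faster than every negative power of $d$.

Give $\{-1,1\}^M$ the uniform measure, and identify each function on it with its multilinear extension $P(x)=\sum_S\hat P(S)\prod_{j\in S}x_j$. Write $\partial_S=\prod_{j\in S}\partial/\partial x_j$, which is a contraction on $L^1$. If $\xi_1,\dots,\xi_M\in[-1,1]$ are independent and centered, then rounding them randomly to signs and applying Jensen's inequality gives
$$\mathbb E|P(\xi)|\le\|P\|_1. \tag{1}$$

**Definition 5.** The function $P$ has *order* $k$ if $\hat P(S)=0$ whenever $|S|<k$. Its *influence polynomial* is $\mathcal I_P(z)=\sum_{S\ne\emptyset}z^{|S|}\|\partial_SP\|_1$.

**Lemma 6.** For large $d$ there are integers $M=d^{O(1)}$ and $k$, with $d^{1-\eta}\le k=o(d/\log d)$, a number $1\le I=d^{o(1)}$, and functions $\Phi,\Psi$ on $\{-1,1\}^M$ such that:

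1. $G=\Phi+\Psi$ has order $k$;
2. $\|\Psi\|_1$ is negligible and $\|\Psi\|_\infty\le e^{o(d)}$;
3. $\Phi$ takes values in $\{-1,1\}$, and $\mathcal I_\Phi(z)\le Iz$ for $0\le z\le1/I$.

*Proof.* Fix an integer $J$ with $3/(J+3)<\eta$. Let $\kappa$ be the largest power of two with $\kappa^{J+3}\le d$, and write $m=32\kappa^2=2^w$. Then $w$ grows proportionally to $\log d$.

Take $m$ disjoint blocks of $w$ bits, and let $t_i$ indicate that block $i$ consists entirely of ones. Put $\phi_0=2\prod_i(1-t_i)-1$. Suppose $P$ has degree less than $2\kappa$ and $\|P\|_\infty\le1$. Then $\mathbb E[P\mid t]$ is a multilinear polynomial in $t$ of degree less than $2\kappa$. Setting every $t_i=u$ gives a univariate polynomial $\bar P$ bounded by $1$ on $[0,1]$. Markov's inequality for polynomials gives $|\bar P'|\le8\kappa^2=m/4$ there. Since $(1-1/m)^m\in[1/4,1/2]$,
$$|\mathbb E P\phi_0|=\left|2(1-1/m)^m\bar P(0)-\bar P(1/m)\right|\le\tfrac12+\tfrac14 .$$
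By $L^1$–$L^\infty$ duality, $\phi_0$ is within $L^1$ distance $3/4$ of a function of order $2\kappa$.

Let $\phi$ be the product of one new bit and $w^2$ copies of $\phi_0$ on disjoint variables. It is a uniform random sign depending on $B=1+w^3m$ bits. Expanding the product gives $\phi=\phi'+\phi''$, where $\phi'$ has order $2\kappa$ and
$$\|\phi''\|_1\le\delta:=(3/4)^{w^2},\qquad\|\phi'\|_1\le2 .$$
The number $\delta$ is negligible.

Let $\Phi_0=G_0=x_1$. Define $\Phi_j$ on $B^j$ bits by substituting disjoint copies of $\phi$ for the variables of $\Phi_{j-1}$. Set $M=B^J$ and $k=\kappa^J$. We construct $G_j$ of order $\kappa^j$ with $\|G_j-\Phi_j\|_1$ negligible. The same substitution in $G_{j-1}$ gives
$$\sum_{|S|\ge\kappa^{j-1}}\hat G_{j-1}(S)\prod_{i\in S}(\phi'_i+\phi''_i).$$
Terms with $|S|\ge\kappa^j$ have order $\kappa^j$, because $\phi$ is centered. Expand each other term, and delete the products with more than $|S|/2$ factors $\phi''_i$. Each surviving product has at least $\kappa^{j-1}/2$ factors $\phi_i'$, and so has order $\kappa^j$. Call the result $G_j$.

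Since $|\hat G_{j-1}(S)|\le\|G_{j-1}\|_1\le2$, the $L^1$ norms of the deleted terms sum to at most
$$2\sum_{S\neq\emptyset}(4\sqrt\delta)^{|S|}\le2\left((1+4\sqrt\delta)^M-1\right),$$
which is negligible. Each deleted term depends on at most $Bk$ bits, so its supremum norm is at most $2^{Bk}$ times its $L^1$ norm. Substituting $\phi$ preserves both norms. Hence $\Phi=\Phi_J$ and $\Psi=G_J-\Phi_J$ satisfy parts 1 and 2, because $Bk=O(w^3d/\kappa)=o(d/\log d)$. Also $k\ge2^{-J}d^{J/(J+3)}\ge d^{1-\eta}$.

For part 3, note that $\mathcal I_{t_i}(z)=((1+z)^w-1)/m$. Functions bounded by $1$ on disjoint variables satisfy $1+\mathcal I_{PP'}\le(1+\mathcal I_P)(1+\mathcal I_{P'})$. Thus
$$\mathcal I_{\phi_0}(z)\le2\left(e^{(1+z)^w-1}-1\right),\qquad\mathcal I_\phi(z)\le Aw^3z\quad\text{for }0\le z\le(Aw^3)^{-1}.$$
The chain rule and independence of the blocks give $\mathcal I_{\Phi_j}=\mathcal I_{\Phi_{j-1}}\circ\mathcal I_\phi$. So we may take $I=(Aw^3)^J$. ∎

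**The random fields.** We transfer these functions to the torus by a sparse variant of random Fourier features (Rahimi and Recht, 2007). Let $K=\lceil32I^2\rceil$, and let $\sigma$ be the Fejér mean of degree $K$ of $\sigma_0(t)=\operatorname{sgn}\cos2\pi t$. Then $|\sigma|\le1$ and $\int\sigma=0$. Bernstein's inequality and Parseval's identity give
$$\|\sigma^{(j)}\|_\infty\le(2\pi K)^j,\qquad\|\sigma-\sigma_0\|_1\le\sqrt{2/K}\le1/(4I).$$
Set
$$L=\begin{cases}1,&\beta\ge2,\\ \lfloor d^{(1-2\eta)/\beta}\rfloor,&\beta<2,\end{cases}\qquad\nu=\frac1{IK^{\ell+1}L^\beta},\qquad\tau=d^{-(1/\alpha-2\eta)d}.$$

Let $V$ be an $M\times d$ matrix with independent entries and rows $V_j$. With probability $1-\nu$ an entry is set to zero. Otherwise it is the difference of two independent uniform elements of $\{0,\dots,L\}$. With independent uniform phases $\theta_j\in\mathbb T$, put
$$\xi_j(y)=\sigma(\langle V_j,y\rangle+\theta_j),\qquad y\in\mathbb T^d .$$
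For fixed $y$, the $M$ arguments of $\sigma$ are independent, uniform, and independent of $V$.

On the discrete cube define the nonnegative functions $P_0=1+|\Psi|$ and $P_1=P_0+G$. Using their multilinear extensions, let $F_i(y)=P_i(\xi(y))$. Finally, choose a prime $Q\in[d^2,2d^2]$, and let $\mathbb Y=(Q^{-1}\mathbb Z/\mathbb Z)^d$.

**Lemma 7.** For large $d$, all $y$, and $i\in\{0,1\}$:

1. $0\le F_i\le e^{o(d)}$, $\ \mathbb EF_0(y)=\mathbb EF_1(y)=1+o(1)$, and $\mathbb E|F_1(y)-F_0(y)|\ge3/4-o(1)$.
2. $\mathbb E|D^sF_i(y)|\le AL^{|s|-\beta}$ for $1\le|s|\le\ell+1$.
3. For every $r\ge2$ and $i_2,\dots,i_r\in\{0,1\}$,
$$Q^{-dr}\sum_{y_1,\dots,y_r\in\mathbb Y}\left|\mathbb E\Big[(F_1-F_0)(y_1)\prod_{u=2}^rF_{i_u}(y_u)\Big]\right|\le2^{dr}\tau .$$

*Proof.* The first two assertions of part 1 follow from multilinearity and Lemma 6. Replace $\sigma$ by $\sigma_0$ one coordinate at a time. By (1), this changes $\Phi(\xi(y))$ in $L^1$ by at most $\sum_j\|\partial_j\Phi\|_1/(4I)\le1/4$, and the result has modulus one. Another use of (1) gives $\mathbb E|G(\xi(y))|\ge3/4-\|\Psi\|_1$.

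For part 2, the chain rule writes $D^sF_i$ as a sum over sets $S$ with $1\le|S|\le|s|$, with at most $A$ terms for each $S$. Each term is bounded by $(2\pi KL)^{|s|}|\partial_SP_i(\xi(y))|$. It vanishes unless $|S|$ specified entries of $V$ are all nonzero. By independence and (1),
$$\mathbb E|D^sF_i(y)|\le A(KL)^{|s|}\sum_{1\le|S|\le\ell+1}\nu^{|S|}\|\partial_SP_i\|_1\le A(KL)^{|s|}\nu\,(I+o(1)).$$
The last step uses Lemma 6: there are $d^{O(1)}$ sets, and $\|P_i-1-i\Phi\|_1$ is negligible. The choice of $\nu$ gives part 2.

For part 3, fix $y_1,\dots,y_r$. Given $V$ and $\theta$, draw independent signs $x^u_j$ with means $\xi_j(y_u)$. The expectation in question equals $\mathbb E[G(x^1)\prod_{u\ge2}P_{i_u}(x^u)]$. Unconditionally, the vectors $(x_j^1,\dots,x_j^r)$ are i.i.d. over $j$. Hence the variables $\mu_j=\mathbb E[x_j^1\mid x_j^2,\dots,x_j^r]$ are i.i.d. and centered, and
$$\mathbb E[G(x^1)\mid x^2,\dots,x^r]=G(\mu).$$
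Since $G$ has order $k$, we have $\mathbb EG(\mu)^2\le(\mathbb E\mu_1^2)^k\|G\|_2^2$. So the expectation has modulus at most $H^r(\mathbb E\mu_1^2)^{k/2}$, where $H=2+2\|\Psi\|_\infty\le e^{o(d)}$.

Let $\chi(y)=\mathbb Ee^{2\pi\mathrm i\langle V_1,y\rangle}$, which is nonnegative. Expand $\operatorname{sgn}\mu_1$ as a multilinear polynomial in $x_1^2,\dots,x_1^r$, and then expand $\sigma$ in its Fourier series. All coefficients have modulus at most one, and $\hat\sigma(0)=0$. Therefore
$$\mathbb E\mu_1^2\le\mathbb E[x^1_1\operatorname{sgn}\mu_1]\le\sum_{1\in S\subseteq\{1,\dots,r\}}\Big|\mathbb E\prod_{u\in S}\xi_1(y_u)\Big|\le\sum_{\substack{m\in\{-K,\dots,K\}^r\\ m_1\ne0}}\chi\Big(\sum_um_uy_u\Big).$$
As $Q>K$ is prime, each $\sum_um_uy_u$ is uniform on $\mathbb Y$ when $(y_1,\dots,y_r)$ is uniform on $\mathbb Y^r$. By convexity, the left side of part 3 is at most
$$\left[H(2K+1)^{k/2}\right]^r\,Q^{-d}\sum_{y\in\mathbb Y}\chi(y)^{k/2}.$$
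The bracket is $e^{o(d)}\le2^d$. The function $\chi$ is a product of $d$ factors
$$\chi_0(t)=1-\nu+\nu\left(\frac{\sin\pi(L+1)t}{(L+1)\sin\pi t}\right)^2\le e^{-a\nu\min(1,L^2t^2)},\qquad|t|\le\tfrac12 .$$
The average of $\chi_0^{k/2}$ over the one-dimensional grid is thus at most
$$\frac1Q+\frac A{L\sqrt{\nu k}}+e^{-a\nu k}.$$
If $\beta\ge2$, then $\nu k\ge d^{1-\eta-o(1)}$. If $\beta<2$, then $\nu k\ge d^{\eta-o(1)}$ and $L\ge\frac12d^{1/\beta-2\eta}$. In both cases the average is at most $d^{-(1/\alpha-2\eta)}=\tau^{1/d}$ for large $d$. ∎

**The priors.** Put
$$b=\left\lceil8\max\left\{n^{1/d},\ d^{-1/\alpha+2\eta}n^{3/(2d)}\right\}\right\rceil,\qquad N=b^d,\qquad\lambda=dn/N .$$
Then
$$N\ge8^dn,\qquad2^d\lambda\le1,\qquad N^2\ge64^dn^3\tau^2. \tag{2}$$

A pair $(U^1,U^2)$ of nonnegative functions on $\mathbb Y$ generates a table $\omega$ of independent Poisson counts, with means
$$\Lambda(y,c)=\lambda Q^{-d}U^c(y),\qquad y\in\mathbb Y,\ c\in\{1,2\}.$$
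Write $|\omega|$ for the total count. Let $\Pi_i$ be the law of the table generated by the random pair $(F_0,F_i)$, and put $\Delta(\omega)=|\Pi_1(\omega)-\Pi_0(\omega)|$. In multi-index notation, expanding the Poisson exponentials gives
$$\Pi_i(\omega)=\sum_{\omega'}\frac{(-1)^{|\omega'|}}{\omega!\,\omega'!}\,\mathbb E_i\Lambda^{\omega+\omega'}.$$
Collecting terms by $\omega+\omega'$, we obtain
$$\sum_\omega e^{2|\omega|}\Delta(\omega)\le\sum_{r\ge0}\frac{(1+e^2)^r}{r!}\sum_{z_1,\dots,z_r\in\mathbb Y\times\{1,2\}}\Big|\mathbb E_1\prod_u\Lambda(z_u)-\mathbb E_0\prod_u\Lambda(z_u)\Big|.$$
The terms $r=0,1$ vanish. For $r\ge2$, change $F_1$ to $F_0$ one factor at a time. Lemma 7 then bounds the inner sum by $r(2\lambda2^d)^r\tau$. By (2),
$$\sum_\omega e^{2|\omega|}\Delta(\omega)\le A4^d\lambda^2\tau=:\bar\Delta. \tag{3}$$

We now add *decoys*, which satisfy the null hypothesis but imitate the informative tables. Define
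$$U_\omega(y)=\frac{Q^d}\lambda\big(\omega(y,1)+\omega(y,2)\big),\qquad q(\omega)=\frac{\zeta e^{|\omega|}\Delta(\omega)}{\bar\Delta},\qquad\zeta=\lambda Q^{-\ell-3}.$$
By (3), $\sum_\omega q(\omega)\le\zeta=o(1)$. Under prior $i\in\{0,1\}$, draw independent pairs $(U_j^1,U_j^2)$ for $j\in\{0,\dots,b-1\}^d$. Each equals the decoy $(U_\omega,U_\omega)$ with probability $q(\omega)$. With the remaining probability it is a fresh copy of $(F_0,F_i)$, restricted to $\mathbb Y$.

**The densities.** Let $\psi$ be the $(\ell+3)$-fold convolution of $\mathbf 1_{[0,1]}$. Extend a function $U$ on $\mathbb Y$ periodically, and set
$$TU(x)=\sum_{y\in Q^{-1}\mathbb Z^d}U(y)\prod_{i=1}^d\psi(Q(x_i-y_i)).$$
Write $\langle\cdot\rangle$ for the average over $\mathbb Y$, so that $\int TU=\langle U\rangle$. Let $\nabla^s$ be the backward difference quotient with step $1/Q$. Summation by parts expresses $D^sTU$ as a sum of the same form, with coefficients $\nabla^sU$ and splines of lower order. Hence
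$$\|D^sTU\|_1\le\langle|\nabla^sU|\rangle\le(2Q)^{|s|}\langle|U|\rangle,\qquad|s|\le\ell+1. \tag{4}$$
Difference quotients of $F_i$ are averages of its derivatives. Also, $TF_i(x)$ is a convex combination of values $F_i(y)$ with $\|x-y\|_1\le Ad/Q$, so $\mathbb E|TF_i(x)-F_i(x)|\le Ad/Q$ by Lemma 7. The same lemma therefore gives
$$\mathbb E\|D^sTF_i\|_1\le AL^{|s|-\beta}\quad(1\le|s|\le\ell+1),\qquad\mathbb E\|TF_1-TF_0\|_1\ge\tfrac34-o(1). \tag{5}$$

Next we place one function in each cell. Let $\Gamma_0$ be the convolution of $2\cdot\mathbf 1_{[0,1/2]}$ with a fixed smooth density supported inside $(0,1/2)$. Then $\Gamma_0(t)+\Gamma_0(t+\frac12)=2$ on $[0,\frac12]$. Put $\Gamma(x)=\prod_i\Gamma_0(x_i)$. For functions $\mathbf u=(u_j)$ on $\mathbb T^d$ and $x\in[0,1]^d$, define
$$g_{\mathbf u}(x)=\sum_j\Gamma(bx-j)\,u_j(2bx),\qquad\|\mathbf u\|=N^{-1}\sum_j\|u_j\|_1 .$$
The summands have disjoint supports. The $j$th has integral $N^{-1}\int u_j$, and $\|g_{\mathbf u}\|_1=\|\mathbf u\|$.

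**Lemma 8.** Let $b,L\ge1$ be any integers. If $\|\mathbf u\|\le A$ and $\|D^s\mathbf u\|\le AL^{|s|-\beta}$ for $1\le|s|\le\ell+1$, then $[g_{\mathbf u}]_\beta\le A'b^\beta$, where $A'$ depends only on $A$ and $\beta$.

*Proof.* A derivative $D^{s'}$ of order at most $\ell+1$ affects at most $\ell+1$ factors of $\Gamma$. Hence $\int|D^{s'}\Gamma(x)u(2x)|\,dx\le A\|u\|_1$ for every periodic $u$.

For $|s|=\ell$, write $D^sg_{\mathbf u}=g'+g''$, where $g'$ is the Leibniz term in which all derivatives fall on the $u_j$. Then
$$\|g'\|_1\le Ab^\beta(bL)^{\ell-\beta},\qquad\max_i\|\partial_ig'\|_1\le Ab^\beta(bL)^{\ell+1-\beta}.$$
It follows that
$$\|g'(\cdot+t)-g'\|_1\le Ab^\beta(bL)^{\ell-\beta}\min(1,bL\|t\|_1)\le Ab^\beta\|t\|_1^{\beta-\ell}.$$
The functions $g''$ and $\partial_ig''$ involve derivatives of the $u_j$ of order at most $\ell$. So the same estimates hold for $g''$ with $L$ replaced by $1$. ∎

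For $c\in\{1,2\}$, let $\mathbf u^c=(TU_j^c)_j$, $g_c=g_{\mathbf u^c}$ and $Z_c=\int g_c$. When $Z_c>0$, our densities are
$$f_c=1-\epsilon+\epsilon\,g_c/Z_c,\qquad\epsilon=a_0b^{-\beta},$$
where $a_0\le1$ is a small constant depending only on $\beta$ and $C$.

**Smoothness and separation.** In a cell that is not a decoy, the variables
$$\langle U_j^c\rangle,\qquad\|D^sTU_j^c\|_1\quad(|s|\le\ell+1),\qquad\|TU_j^1-TU_j^2\|_1$$
are at most $e^{o(d)}$, by (4) and Lemma 7. Count them as zero in decoy cells, and average each over $j$. There are $d^{O(1)}$ such averages, each over $N\ge8^d$ independent cells. By Chebyshev's inequality, with probability $1-o(1)$ all are within $1/d$ of their means.

By (3), the expected contribution of decoys to $\|\mathbf u^c\|$ is $\sum_\omega q(\omega)|\omega|/\lambda\le Q^{-\ell-3}$. With probability at least $1-1/Q$, this contribution is at most $Q^{-\ell-2}$. In that case (4) shows that decoys add at most $A/Q$ to each $\|D^s\mathbf u^c\|$.

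Note that $1/d\le L^{|s|-\beta}$ for $|s|\ge1$. So (5) and Lemma 8 show that, for $a_0$ small enough, the following hold with probability $1-o(1)$:

- under either prior, $Z_c=1+o(1)$ and $f_1,f_2\in\mathcal N$;
- under prior $0$, $f_1=f_2$;
- under prior $1$, $\|f_1-f_2\|_1\ge\epsilon/2$.

**The likelihood ratio.** Let $\Pi_i'$ be the law of one cell's table under prior $i$. The decoys are the same under both priors, so $|\Pi_1'-\Pi_0'|\le\Delta$. The decoy $(U_\omega,U_\omega)$ produces the table $\omega$ with probability
$$e^{-2|\omega|}\prod_{y,c}\frac{(\omega(y,1)+\omega(y,2))^{\omega(y,c)}}{\omega(y,c)!}\ge e^{-2|\omega|}.$$
Hence $\Pi_0'(\omega)\ge\zeta e^{-|\omega|}\Delta(\omega)/\bar\Delta$, and (3) gives
$$\chi^2(\Pi_1',\Pi_0')\le\sum_{\omega:\,\Delta(\omega)>0}\frac{\Delta(\omega)^2}{\Pi_0'(\omega)}\le\frac{\bar\Delta^2}\zeta .$$
By (2),
$$\frac{N\bar\Delta^2}{\zeta}=Ad^3Q^{\ell+3}16^d\,\frac{n^3\tau^2}{N^2}\le Ad^3Q^{\ell+3}4^{-d}\to0 .$$
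The $\chi^2$ divergence between the two laws of all $N$ tables is at most $(1+\bar\Delta^2/\zeta)^N-1$. Their total variation distance therefore tends to zero.

**Completing the proof.**

*Proof of Theorem 2.* By construction,
$$g_c=\sum_{j,y}N^{-1}Q^{-d}\,U_j^c(y)\,p_{j,y}$$
for fixed, known probability densities $p_{j,y}$. Replace each unit of count at $(j,y,c)$ by an independent draw from $p_{j,y}$, and order the draws for each $c$ at random. Given the pairs $(U_j^1,U_j^2)$, this produces two independent i.i.d. samples from the densities $g_c/Z_c$. Their sizes are Poisson with means $dnZ_c$, so both are at least $n$ with probability $1-o(1)$.

Keep $n$ points of each sample, and replace each point independently by a uniform one with probability $1-\epsilon$. This simulates samples from $f_1$ and $f_2$ using only the tables. A test with both errors at most $1/3$ at separation $\epsilon/2$ would thus distinguish the two laws of the tables with total error at most $2/3+o(1)$. This is impossible for large $d$, so $\rho(n,d)\ge a_0b^{-\beta}/2$. Substituting the value of $b$ gives the theorem with $2\eta$ in place of $\eta$, which suffices since $\eta$ can be arbitrarily small. ∎

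## 4 Upper bound for plug-in and binned tests

We use two known results, whose constants are universal.

**Lemma 9.**

1. (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 7.) If a class of densities is covered by $m$ sets of $L^1$ diameter at most $\epsilon$, some estimator has risk at most $3\epsilon+A\sqrt{\log(2m)/n}$ over the class.
2. (Chan et al., 2014.) For $0<\epsilon\le1$, equality of two distributions on $m$ points can be tested against $\ell^1$ distance at least $\epsilon$, with both errors at most $1/3$, from $A\max\{m^{2/3}\epsilon^{-4/3},m^{1/2}\epsilon^{-2}\}$ observations of each.

To apply them we need an entropy bound and a binning bound, each with explicit dependence on $d$. Both rest on a standard interpolation inequality of Landau–Kolmogorov type. Write $e_i$ for the coordinate vectors.

**Lemma 10.** Suppose $h>0$, $[g]_\beta\le2C$ and $\max(\|g\|_1,h^\beta)\le\epsilon$. Then for every $i$ and $t\in\mathbb R$,
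$$\|\partial_ig\|_1\le A\epsilon/h,\qquad\|g(\cdot+te_i)-g-t\,\partial_ig\|_1\le A\epsilon|t/h|^\alpha .$$

*Proof.* Taylor's formula gives
$$\Big\|g(\cdot+te_i)-\sum_{j=0}^\ell t^j\partial_i^jg/j!\Big\|_1\le2C|t|^\beta .$$
Take $t=h,2h,\dots,\ell h$ and invert the resulting Vandermonde system. This gives $h^j\|\partial_i^jg\|_1\le A\epsilon$ for $1\le j\le\ell$. The second claim follows from the Taylor bound if $\beta\le2$, and from the case $j=2$ if $\beta>2$. ∎

**Lemma 11.** For $0<\epsilon\le2$, the class $\mathcal N$ is covered by at most $\exp\{(A_1\epsilon^{-1/\beta})^d\}$ sets of $L^1$ diameter at most $\epsilon$.

*Proof.* We show how to halve the diameter. Let $h=\epsilon^{1/\beta}\le2$, and consider a subset of $\mathcal N$ with diameter at most $\epsilon$. Fix $f_0$ in this subset, and put $g=f-f_0$ for another member $f$. We pass to $L^2$ by the Mazur map $u=\operatorname{sgn}(g)\sqrt{|g|/\epsilon}$. Then $\|u\|_2\le1$ and $|u(x)-u(x')|^2\le2|g(x)-g(x')|/\epsilon$. By Lemma 10,
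$$\|u(\cdot+te_i)-u\|_2^2\le A\min(1,t/h),\qquad t>0 .$$
Integrate against $t^{-3/2}\,dt$ over $(0,\infty)$. Parseval's identity gives, for every $i$,
$$\sum_{m\in\mathbb Z^d}|hm_i|^{1/2}|\hat u(m)|^2\le A_2 .$$
So $u$ is within $1/16$ in $L^2$ of its projection onto the frequencies in
$$\Omega=\Big\{m:\sum_i|hm_i|^{1/2}\le256A_2d\Big\},\qquad|\Omega|\le e^{256A_2d}\Big(\sum_{j\in\mathbb Z}e^{-|hj|^{1/2}}\Big)^d\le(A/h)^d .$$

The $L^2$ unit ball of real trigonometric polynomials with these frequencies has a $1/16$-net of size at most $33^{|\Omega|}$. For some $u'$ in this net,
$$\big\|g-\epsilon u'|u'|\big\|_1\le\epsilon\|u-u'\|_2\,(\|u\|_2+\|u'\|_2)\le\epsilon/4 .$$
Our subset therefore splits into at most $33^{|\Omega|}$ sets of diameter at most $\epsilon/2$. Start from diameter $2$ and iterate. The bounds on the logarithms of the successive factors form a geometric series with ratio $2^{d/\beta}\ge2^{1/\beta}$, and summing it proves the lemma. ∎

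**Lemma 12.** Let $f_1,f_2\in\mathcal N$ satisfy $\|f_1-f_2\|_1\ge h^\beta$, and let $v\ge A_3d^{1/\alpha}/h$. After the rounding of Section 1.3, the two distributions have $\ell^1$ distance at least $\frac12\|f_1-f_2\|_1$.

*Proof.* A coordinate $x$ is rounded to $j/v$ with probability $H_j(x)=(1-|vx-j|)_+$. Let $\mathcal S_i$ act on the $i$th coordinate of a periodic function through the kernel $v\sum_{j\in\mathbb Z}H_j(x)H_j(y)$. This kernel is symmetric, lies in $[0,v]$, and vanishes for $|x-y|>2/v$. As a function of $y$, it is a probability density with mean $x$. Hence $\mathcal S_i$ is a contraction on $L^1$.

For $g=f_1-f_2$, Lemma 10 with $\epsilon=\|g\|_1$ gives
$$\|\mathcal S_ig-g\|_1\le v\int_{|t|\le2/v}\|g(\cdot+te_i)-g-t\,\partial_ig\|_1\,dt\le A(vh)^{-\alpha}\|g\|_1 .$$
Summing over $i$, we get $\|\mathcal S_1\cdots\mathcal S_dg-g\|_1\le\frac12\|g\|_1$ when $A_3$ is large. The function $\mathcal S_1\cdots\mathcal S_dg$ is a linear combination of probability densities whose coefficients are the differences of the bin probabilities. Its norm is thus at most the $\ell^1$ distance in question. ∎

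*Proof of Theorem 3.* For the upper bound on $R$, use Lemma 11 and part 1 of Lemma 9 with $\epsilon=(A_1n^{-1/(2\beta+d)})^\beta$. The bound is trivial if $\epsilon>2$.

For the lower bound on $R$, use the cells of Section 3 with $b=\lceil2n^{1/d}\rceil$, so that $N\ge2n$. Let $u_j(y)=1\pm\cos2\pi y_1$ with independent uniform signs. By Lemma 8 with $L=1$, the density $1-\epsilon+\epsilon g_{\mathbf u}$ belongs to $\mathcal N$ for $\epsilon=ab^{-\beta}$. At least $N/2$ cells contain no observation, and their signs remain uniform given the data. The two possibilities on a cell differ by $4\epsilon/(\pi N)$ in $L^1$. The Bayes risk is therefore at least $\epsilon/\pi$.

For the plug-in test, take an estimator with maximal risk $R'$. By Markov's inequality, the two estimation errors sum to at most $6R'$ with probability at least $2/3$. Rejecting when $\|\hat f_1-\hat f_2\|_1>6R'$ detects every separation greater than $12R'$. Thus $\rho\le12R$.

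For the binned test, put $x=n^{3/(2d+6\beta)}$, $v=\lfloor x\rfloor$ and $h=A_4d^{1/\alpha}/x$, with $A_4\ge2A_3$. We may assume $h^\beta\le2$. By Lemma 12 and part 2 of Lemma 9, separation $h^\beta$ is detected from
$$Av^{2d/3}h^{-2\beta}\le AA_4^{-2\beta}n$$
observations. This is at most $n$ for large $A_4$, so $\rho\le h^\beta$. ∎

## 5 Discussion

Over $L^1$ Nikol'skii classes in large dimension, the advantage of two-sample testing over estimation appears only after about $d^{2d/\alpha}$ observations. An analysis that fixes $d$ and lets $n\to\infty$ cannot see this.

Periodicity is a convenience. If $C$ exceeds a constant depending on $\beta$, both theorems hold for densities on $\mathbb R^d$ supported in $[0,1]^d$. For the lower bounds, replace the uniform background by $\Gamma$ and note that the proof of Lemma 8 works on $\mathbb R^d$. For the upper bounds, periodization does not increase $[\,\cdot\,]_\beta$.

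The lower bound also applies to detecting dependence. From the densities of Section 3, form
$$f(x,t)=\tfrac12(1+\cos2\pi t)f_1(x)+\tfrac12(1-\cos2\pi t)f_2(x)$$
on $\mathbb T^{d+1}$. After decreasing $a_0$, the Leibniz rule places $f$ in the Nikol'skii class. Its $L^1$ distance from the product of its $x$- and $t$-marginals is $\|f_1-f_2\|_1/\pi$, and a sample from $f$ can be simulated from the two original samples. So the bound of Theorem 2 holds for testing whether one coordinate is independent of $d$ others.

Several questions remain. Above the boundary, with $\log n=O(d\log d)$, our bounds match only up to a factor $d^{o(1)}$, and we make no claim of sharpness for larger $n$. The construction uses unknown densities under both hypotheses, so it does not settle goodness-of-fit testing against a known density. Finally, the correction $\Psi$ is small only in $L^1$. The examples of Heilman and Ivanisvili (2026) suggest looking for a similar transition when smoothness is measured in $L^p$ with $1<p<2$.
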